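# Learning Thin Junction Trees without Strong Connectivity by Adding Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Chechetka and Guestrin showed that strongly connected junction trees of constant treewidth $k$ are PAC-learnable in polynomial time. We remove the strong connectivity assumption and keep the treewidth $k$, by allowing the learned tree to contain auxiliary variables with the same domain as the data. For constant $k$ and domain size, every $n$-variable distribution of treewidth $k$ can be learned in this form, to KL divergence $\beta$, in polynomial time from $\tilde O(n/\beta)$ samples. Their bound was $\tilde O(n^4/\beta^2)$. The output treewidth is optimal, and the sample size is optimal up to logarithmic factors.

The algorithm uses $O(n^2)$ auxiliary variables, and the degree of its running time depends on both $k$ and the domain size. Two variants use $O(n)$ auxiliary variables and have degree linear in $k$. One has treewidth $k+1$ and the same sample bound. The other has treewidth $k$, needs $\tilde O(n^3/\beta)$ samples, and uses only auxiliary variables that are deterministic functions of the data. All three results extend to distributions that are approximately representable.

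## 1 Introduction

A probabilistic model for diagnosis or monitoring is useful only if queries can be answered in it. Junction trees of small treewidth meet this requirement, because exact inference takes time linear in the number of cliques. Given data from such a model, we would therefore like to learn an accurate model that is just as thin.

For treewidth $k=1$, the Chow–Liu algorithm [7] does this with nearly optimal sample complexity [4]. For $k>1$, maximizing likelihood is NP-hard [10]. Chechetka and Guestrin [6], building on Narasimhan and Bilmes [14], obtained a polynomial PAC learner under *strong connectivity*. This condition requires the separators to be distinct, and every split of a clique to retain substantial mutual information given any separator.

Suppose that the conditional independencies of a junction tree hold up to error $\varepsilon$, and that its connectivity exceeds $(k+3)(\varepsilon+2\Delta)$. Theorem 12 of [6] then gives KL divergence at most $kn^2(\varepsilon+2\Delta)$ from $\tilde O(\Delta^{-2})$ samples. A single weak dependency can invalidate this hypothesis.

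We show that no such hypothesis is needed if the output may contain **auxiliary variables**, which are summed out during inference. They have the same domain as the observed variables and count toward the treewidth. Our learners are thus improper: they do not recover a junction tree on the observed variables alone. For constant $k$ and domain size, our contributions are:

- A polynomial algorithm with output treewidth $k$ and divergence $O(n^2\varepsilon+n\Delta\log n)$, using $\tilde O(\Delta^{-1})$ samples and $O(n^2)$ auxiliary variables (Theorem 13(a)).
- A faster variant with treewidth $k+1$, linear size, and divergence $O(n(\varepsilon+\Delta)\log n)$ (Theorem 13(b)).
- An algorithm with treewidth $k$, at most $(4k-3)n$ deterministic auxiliary variables, and divergence $O(n^3(\varepsilon+\Delta)\log(1/\Delta))$ (Theorem 18).
- A proof that treewidth $k-1$ is insufficient with any number of auxiliary variables (Proposition 19).

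## 2 Bounded treewidth models with auxiliary variables

Let $P$ be a distribution on a set $V$ of $n>k\ge1$ variables with domain $\Sigma=\mathbb Z_R$, where $R\ge2$. Put $\Omega=\Sigma^k$. Constants in $O(\cdot)$ depend only on $k$ and $R$, and $\tilde O$ also hides logarithms. Real operations have unit cost. We write $S+w$ for $S\cup\{w\}$, and order every subset of $V$ by a fixed order on $V$.

For possibly overlapping sets, let $I(X;Y\mid Z)=H(X\mid Z)-H(X\mid Y\cup Z)$. If $X\subseteq L\cup S$, $Y\subseteq L'\cup S$ and $Z\subseteq L\cup L'\cup S$, the chain rule gives

$$I(X;Y\mid S\cup Z)\le I(L;L'\mid S).\tag{1}$$

A **junction tree** is a tree of sets, called cliques, in which the cliques containing any given variable form a nonempty subtree. Its treewidth is the largest clique size minus one. The **separator** $S_e$ of an edge $e$ is the intersection of its two cliques. The other variables fall into two **sides**, $L_e$ and $L'_e$.

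**Definition 1** ([6]). A junction tree on $V$ is an **$\varepsilon$-junction tree** for $P$ if $I(L_e;L'_e\mid S_e)\le\varepsilon$ for every edge $e$. For $\varepsilon=0$ we say that $P$ *factors* according to the tree.

We assume that $P$ has an $\varepsilon$-junction tree of treewidth $k$, where $\varepsilon$ is given. Fix one such tree, unknown to the learner, and call it the **reference tree**. As in [6], its cliques have size $k+1$ and its separators have size $k$. This loses no generality by (1), since contracting, padding and interpolating cliques only moves variables from sides into separators. A **face** is a $k$-subset of a reference clique.

Given a face $S_0$, root the reference tree at a clique containing it. For $u\notin S_0$, let $C_u$ be the highest clique containing $u$, and put $F_u=C_u\setminus\{u\}$. Let $D_u$ consist of the variables $v\notin S_0$ with $C_v$ in the subtree of $C_u$. At the root, $F_u=S_0$ and $D_u=V\setminus S_0$. Elsewhere, $F_u$ is a separator and $D_u$ is its lower side. With $C_c$ ranging over the children of $C_u$,

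$$D_u\setminus\{u\}=\bigsqcup_c D_c,\qquad F_c\subset C_u,\qquad D_c\cap C_u=\emptyset.\tag{2}$$

**Definition 2.** A **model of treewidth $t$** is a distribution on $V$ and some auxiliary variables, all with domain $\Sigma$, that factors according to a given junction tree of treewidth at most $t$. Its accuracy is measured by its marginal $Q$ on $V$.

We build models from an initial clique of $k$ variables. Each step adds a fresh variable, with a conditional table given at most $t$ variables of one existing clique. These variables and the fresh one form a new leaf clique, so the treewidth stays at most $t$.

In particular, regard $t$ variables of a clique as *registers*. An **update** overwrites one fixed register with a value whose distribution depends on all $t$ registers. It costs one auxiliary variable and one clique of size $t+1$.

**Theorem 3** (Burckel, Gioan and Thomé [5, Theorem 13]). *Every map $\Sigma^k\to\Sigma^k$ is a composition of at most $4k-3$ deterministic updates of $k$ registers.*

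As $k$ and $R$ are fixed, these updates can be found in constant time.

## 3 Structure learning

In a junction tree on $V$, separate branches cannot independently use the same variable. This leads to the exact cover problem that [6] avoids through strong connectivity. We instead let each branch create auxiliary stand-ins for the variables it needs.

We first assume that local quantities are estimated well, and justify this in Section 4. Fix $0<\Delta\le1/2$ and a sufficiently small constant $c=c(k,R)>0$. Put

$$\eta=\varepsilon+\Delta,\qquad\theta=\frac{c\Delta}{\ln^2(1/\Delta)},\qquad\mu=(\theta/R)^k.$$

The **loss** of a conditional table $K$ for $Y$ given $X$ is $\mathbb E_P\ln[P(Y\mid X)/K(Y\mid X)]$. Assignments to $X$ and $Y$ are separate arguments even when the sets overlap. The **smoothed table** is obtained by adding $\theta$ to each cell of the empirical law of $(X,Y)$ and then conditioning. For $|Y|\le k$, its entries are at least $\theta/2$.

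Call two numbers *comparable* if each is at most $\Delta$ plus four times the other.

**Definition 4.** A sample is **accurate** if the following hold.

- **(E1)** Every $I(x;y\mid Z)$ on at most $3k+1$ variables is comparable to its empirical value $\hat I(x;y\mid Z)$.
- **(E2)** For all $k$-sets $X,Y$ and every table with entries at least $\mu$, the loss is comparable to its empirical value.
- **(E3)** For $|X|,|Y|\le k$, the smoothed table has loss at most $\Delta$.

Throughout this section the sample is accurate.

### 3.1 Independence bounds proportional to set size

Fix a test order $q\in\{k+1,2k+1\}$. For each $k$-set $S$, form a graph on $V\setminus S$. Join $x$ and $y$ if

$$\hat I(x;y\mid S\cup Z)>4\varepsilon+\Delta\quad\text{for some }Z\text{ with }|Z|\le q-2.$$

Its connected components are the **$S$-blocks**. This is a pairwise version of the LTCI procedure of [6]. All blocks are found in time $O(n^{k+q}N)$ from $N$ samples.

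The following lemma refines Lemma 4 of [6], replacing the factor $n$ by the size of the set in question.

**Lemma 5.** *Each side of a reference edge $e$ is a union of $S_e$-blocks. Moreover, let $S$ be any $k$-set, let $B$ be a union of $S$-blocks, and put*

$$J(W)=I(W\cap B;W\setminus B\mid S),\qquad\delta=q^2(16\varepsilon+5\Delta).$$

1. *If $W$ is the union of $m$ reference cliques forming a subtree, then $J(W)\le m(\delta+\varepsilon)$.*
2. *If $q=2k+1$, then $J(W)\le2|W|(\delta+\varepsilon)$ for every $W\subseteq V$.*

*Proof.* By (1) and (E1), variables on opposite sides of $e$ are not joined in the graph for $S_e$. This proves the first assertion.

For $x,y$ in different $S$-blocks, (E1) bounds every tested quantity $I(x;y\mid S\cup Z)$ by $16\varepsilon+5\Delta$. Applying the chain rule to both arguments gives $J(W)\le\delta$ whenever $|W|\le q$.

Suppose that $S_e\subseteq W\subseteq S_e\cup L_e$ and $C\subseteq S_e\cup L'_e$. Then

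$$
\begin{aligned}
J(W\cup C)-J(W)
&=H(C\cap B\mid W\cap B,S)+H(C\setminus B\mid W\setminus B,S)-H(C\mid W,S)\\
&\le H(C\cap B\mid S_e\cap B,S)+H(C\setminus B\mid S_e\setminus B,S)-H(C\mid S_e,S)+\varepsilon\\
&=J(S_e\cup C)-J(S_e)+\varepsilon,
\end{aligned}
$$

where the inequality uses (1). The increase is thus at most $\delta+\varepsilon$ if $|S_e\cup C|\le q$. Part 1 follows by adding adjacent cliques one at a time.

For part 2, root the tree and mark one clique containing each variable of $W$. Close the marked set under lowest common ancestors, which leaves at most $2|W|$ marks. Add the marked cliques in order of depth.

For a marked clique $C$ other than the first, let $e$ be the first edge on the path to $C$ from its nearest marked proper ancestor. By closure, every marked clique below $e$ is in the subtree of $C$. So all earlier cliques are above $e$, and one of them contains $S_e$. Since $|S_e\cup C|\le2k+1$, adding $C$ costs at most $\delta+\varepsilon$. Monotonicity of $J$ completes the proof. ∎

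For the rest of Section 3, take $q=2k+1$.

### 3.2 Composing partial models

**Definition 6.** A **task** is a triple $(S,A,S')$, where $S$ is a $k$-set, $A\subseteq V\setminus S$, and $S'$ is a $k$-set or empty. A **solution** starts from $k$ input variables in one clique, which stand for $S$. It adds each variable of $A$ once, along with any auxiliary variables. It designates output variables in one clique to stand for $S'$. Its **loss** is that of the resulting table for the pair $(A,S')$ given $S$.

A pair $(F,B)$ **hangs from** a set $C$ if $F$ is a $k$-subset of $C$ and $B$ is an $F$-block disjoint from $C$. We reduce a task $(S,A,S')$ by two rules.

**Series rule.** Choose a $k$-set $F$ and a union $B$ of $F$-blocks with $B\cap S=\emptyset$ and $S'\subseteq F\cup B$. Solve $(S,A\setminus B,F)$, and feed its outputs to a solution of $(F,A\cap B,S')$.

**Branch rule.** Choose $C=S$ or $C=S+w$, with $S'\subseteq C$. Partition $A\setminus C$ into $A_1,\dots,A_r$, where $r\le3(k+1)$. Each $A_i$ must be covered by blocks of pairs that hang from $C$ and have the same first entry $F_i$.

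If $C\ne S$, generate one variable from the smoothed table for $w$ given $S$. This variable is $w$ itself if $w\in A$, and an auxiliary stand-in otherwise. Attach solutions of the tasks $(F_i,A_i,\emptyset)$ to the variables standing for $C$. Output those standing for $S'$.

**Lemma 7.** *Under either rule, the loss is at most the sum of the subtask losses plus $O((|A|+1)\eta)$.*

*Proof.* For the series rule, also record the intermediate outputs, and compare them with the true values of $F$. By data processing, this can only increase the divergence. By the chain rule, the enlarged divergence is the sum of the two losses plus

$$I\big((A\cap B)\cup S';\,(A\setminus B)\cup S\mid F\big).$$

Lemma 5(2), with $W=A\cup S\cup S'$, bounds this term.

For the branch rule, likewise record the variable standing for $w$, if there is one. By (E3), the excess loss is at most

$$\Delta+\sum_iH(A_i\mid F_i)-H(A\mid C)
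=\Delta+\sum_i I\Big(A_i;\,C\cup\bigcup_{j>i}A_j\,\Big|\,F_i\Big).$$

To bound the $i$-th term, we specify how the partition is formed. In every use of the rule we choose unions $B_1,\dots,B_r$ of blocks, with $B_i$ made of $F_i$-blocks disjoint from $C$, and assign each variable of $A\setminus C$ to the first $B_i$ containing it. **This choice is part of the rule.** Then $A_i\subseteq B_i$, while $C$ and all later $A_j$ avoid $B_i$. Lemma 5(2) bounds each of the $r$ terms. ∎

### 3.3 Moving between separators

A task $(S,\emptyset,S')$ with $S'\neq\emptyset$ is a **jump**. Solving it with one table could need a clique of $2k$ variables. We give two thinner solutions.

**Lemma 8.** *In polynomial time one can compute a set $\mathbb P_0$ of ordered pairs of $k$-sets that contains all pairs of faces, and solve the jump for each pair in $\mathbb P_0$, with either of these guarantees:*

*(a) treewidth $k$, $O(n)$ auxiliary variables, and loss $O(n\varepsilon+\Delta)$;*

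*(b) treewidth $k+1$, $O(1)$ auxiliary variables, and loss at most $\Delta$.*

*Proof.* (a) Let $S,S'$ be faces. Choose a path of reference cliques $C_1,\dots,C_m$, with $m\le n$, such that $S\subset C_1$ and $S'\subset C_m$. Put

$$F_0=S,\qquad F_i=C_i\cap C_{i+1}\quad(0<i<m),\qquad F_m=S'.\tag{3}$$

Each transition $P(F_i\mid F_{i-1})$ takes at most one update. Theorem 3 puts the registers in order at the end. The resulting matrix $K^*$ is a product of $\ell=n+4k$ updates, after padding with identities. By data processing and (1), its loss is at most

$$\sum_{i=2}^m I(F_i;F_0\cup\dots\cup F_{i-2}\mid F_{i-1})\le n\varepsilon.$$

We do not know these updates, but their product lies in a space of constant dimension. Use the maximum row $\ell_1$ norm, and put $\rho=\theta\mu$. Start from the identity and perform $\ell$ rounds. In each round, multiply every retained product by every member of a $\rho/(2\ell)$-net of updates. Retain one product, with its factors, from each occupied cell of a grid of cell diameter $\rho/(2\ell)$.

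Stochastic matrices have norm one, so each round adds at most $\rho/\ell$ to the approximation error. Every product of $\ell$ updates is therefore within $\rho$ of a retained matrix. The time is polynomial in $(\ell/\rho)^{R^{2k}}$.

Let $\Lambda$ be the product of $k$ updates that replace each register by a uniform value with probability $\theta$. For any stochastic $K$, the entries of $K\Lambda$ are at least $\mu$. If $K$ is within $\rho$ of $K^*$, then entrywise

$$K\Lambda\ge K^*\Lambda-\theta\mu\ge(1-\theta)K^*\Lambda\ge(1-\theta)^{k+1}K^*.$$

Hence $K\Lambda$ has loss at most $n\varepsilon+\Delta$.

Put a pair in $\mathbb P_0$ if, for some retained $K$, the empirical loss of $K\Lambda$ is at most $4n\varepsilon+5\Delta$. Use that product as its solution. By (E2), all pairs of faces are included, and every chosen solution has loss at most $16n\varepsilon+21\Delta$.

(b) Include all pairs. We implement the smoothed table $K$ exactly, using one extra register as a flag, initially $0$. List $\Omega$ as $t_1=0,t_2,\dots,t_{R^k}$.

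On input $s$, we maintain that the registers hold $s+t_j$ at stage $j$ if the flag is still $0$. In that case they determine $s$, and one update sets the flag to $1$ with probability

$$K(s+t_j\mid s)\Big/\sum_{i\ge j}K(s+t_i\mid s).$$

Then $k$ updates add $t_{j+1}-t_j$ to the registers if the flag remains $0$. Once the flag is $1$, nothing changes. It is set by the last stage, and the final registers have law $K(\cdot\mid s)$. Apply (E3). ∎

### 3.4 Finding a balanced decomposition by dynamic programming

We compute families $\mathbb S_d$ of $k$-sets and $\mathbb P_d$ of pairs. Membership will certify that a task can be handled for *every* $A$ with $|A|<2^d$. The sets $A$ therefore never enter the dynamic programming table.

**Algorithm 1.** Let $\mathbb S_0$ contain all $k$-sets, and take $\mathbb P_0$ from Lemma 8. Given level $d$, compute level $d+1$ in two steps.

*Step 1.* For each $k$-set $S$, consider the pairs $(F,B)$ such that $F\in\mathbb S_d$, $(S,F)\in\mathbb P_d$, and $B$ is an $F$-block disjoint from $S$. Perform $n$ rounds of marking. Mark $(F,B)$ if, for some $w\notin F$, the set $B\setminus\{w\}$ is covered by blocks of pairs that were marked in earlier rounds and hang from $F+w$. Put $S$ in $\mathbb S_{d+1}$ if $(S,B)$ is marked for every $S$-block $B$.

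*Step 2.* Put $(S,S')$ in $\mathbb P_{d+1}$ if there are $k$-sets $S=F_0,F_1,\dots,F_m=S'$, with $m\ge1$, such that for each $i\ge1$:

1. $(S,F_i)$ and $(F_i,S')$ belong to $\mathbb P_d$.
2. The union $B_i$ of the $F_i$-blocks meeting $S'$ is disjoint from $S\cup F_{i-1}$.
3. Some $(k+1)$-set $C_i\supseteq F_{i-1}\cup F_i$ has its complement covered by blocks of pairs $(F,B)$ that hang from $C_i$ and have $F\in\mathbb S_{d+1}$.

For each $(S,S')$, Step 2 is a reachability problem with $O(n^{k+1})$ possible arcs. The definitions imply $\mathbb S_{d+1}\subseteq\mathbb S_d$ and $\mathbb P_{d+1}\subseteq\mathbb P_d$.

**Lemma 9.** *For every $d$, all faces belong to $\mathbb S_d$ and all pairs of faces belong to $\mathbb P_d$.*

*Proof.* The claim holds for $d=0$. Assume it for $d$, and root the reference tree at a face $S$.

We show by induction from the leaves that $(F_u,B)$ is marked for every $F_u$-block $B\subseteq D_u$. Take $w=u$. By (2) and Lemma 5, $B\setminus\{u\}$ is covered by $F_c$-blocks inside the sets $D_c$. These pairs hang from $C_u$ and are already marked. The tree has at most $n$ levels, so $n$ rounds suffice and $S\in\mathbb S_{d+1}$.

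For two faces, use the sequence (3). Condition 1 holds by induction. Condition 2 follows from Lemma 5 for $i<m$, and $B_m=\emptyset$. For condition 3, the complement of $C_i$ is the union of the far sides of its incident edges. Each is a union of blocks of a face of $C_i$. ∎

A task $(S,A,S')$ has **level $d$** if $|A|<2^d$ and either $(S,S')\in\mathbb P_d$, or $S'=\emptyset$ and $S\in\mathbb S_d$.

**Lemma 10.** *A task of level $d+1$ with $A\ne\emptyset$ reduces, by $O(1)$ applications of the rules, to $O(1)$ tasks of level $d$. Their variable sets are disjoint subsets of $A$, each of size at most $|A|/2$.*

*Proof.* Call a set *light* if it contains at most $|A|/2$ elements of $A$, and *heavy* otherwise. Disjoint light sets can be grouped into at most three light unions: while there are at least four groups, merge the two lightest.

First suppose that $S'=\emptyset$. If all $S$-blocks are light, group them and branch with $C=S$. Otherwise, among the pairs marked for $S$ whose block is heavy, take one from the earliest round. Call it $(F,B)$, with witness $w$.

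The series rule gives $(S,A\setminus B,F)$, which has the required size and level, and $(F,A\cap B,\emptyset)$. The blocks witnessing the mark of $(F,B)$ were marked earlier, so they are light. For each of the $k+1$ subsets of size $k$ of $F+w$, group its witnessing blocks into at most three light unions. Branching at $F+w$ with these unions finishes this case.

Now suppose that $S'\ne\emptyset$, and take the sequence from Step 2. Let $i\ge1$ be the first index for which $B_i$ is light. It exists because $B_m=\emptyset$.

If $i=1$, put $A'=A$. Otherwise, apply the series rule at $(F_{i-1},B_{i-1})$ and put $A'=A\cap B_{i-1}$. Since $B_{i-1}$ is heavy, the task $(S,A\setminus B_{i-1},F_{i-1})$ has the required size and level.

In both cases $(F_{i-1},A',S')$ remains. Condition 2 allows the series rule at $(F_i,B_i)$. One resulting task, $(F_i,A'\cap B_i,S')$, has the required size and level. The other is $(F_{i-1},A'\setminus B_i,F_i)$. By condition 3, branching at $C_i$ reduces it to at most $k+1$ tasks of level $d+1$ without outputs. Apply the first case to each nonempty one. ∎

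**Proposition 11.** *Suppose that the chosen jump solutions have loss at most $\zeta$. Then we can construct a model with $O(n)$ jumps and $O(n)$ other cliques, the latter of size at most $k+1$, such that*

$$KL(P,Q)=O(n\eta\log n+n\zeta).$$

*Apart from the computation in Lemma 8, the time is $O(n^{3k+2}N)$, provided $N\ge\log n$.*

*Proof.* Let $d=\lceil\log_2n\rceil$. By Lemma 9 there is a set $S\in\mathbb S_d$. Generate $S$ from its smoothed marginal, and reduce $(S,V\setminus S,\emptyset)$ recursively by Lemma 10. A task with empty variable set is either trivial or a jump in $\mathbb P_0$.

The nonempty variable sets to which Lemma 10 is applied are distinct and form a laminar family. There are therefore at most $2n$ of them, and $O(n)$ rule applications and jumps in total. At each level these sets are disjoint, so Lemma 7 bounds the excess loss of a level by $O(n\eta)$. Summing over levels and jumps gives the divergence bound.

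The blocks take time $O(n^{3k+1}N)$. At each level, Step 1 takes $O(n^{2k+3})$ time and Step 2 takes $O(n^{3k+1})$. Extracting the model from the witnesses takes $O(n^{k+4})$. ∎

## 4 Sample complexity

It remains to obtain an accurate sample. Conditional independence tests with $\tilde O(1/\Delta)$ samples were given in [4]. We prove the two-sided form needed here.

**Lemma 12.** *A sample of size*

$$N=\Big\lceil\theta^{-1}\ln\frac{4(nR+1)^{3k+1}}{\gamma}\Big\rceil
=O\Big(\frac1\Delta\log^2\frac1\Delta\,\log\frac n\gamma\Big)\tag{4}$$

*is accurate with probability at least $1-\gamma/2$.*

*Proof.* Put $\phi(a,b)=a\ln(a/b)-a+b$ and $\ln_+=\max(\ln,0)$. We use the standard one-variable inequalities

$$(\sqrt a-\sqrt b)^2\le\phi(a,b)\le\big(2+\ln_+(a/b)\big)(\sqrt a-\sqrt b)^2,\qquad
\phi(a,b)\le\frac{(a-b)^2}{b}.\tag{5}$$

For a distribution $p$ and positive weights $b$, we also have $\sum\phi(p,b)\ge KL(p,b/\sum b)$.

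By Chernoff's bound and the first inequality in (5), an event of probability $p$ has empirical frequency $\hat p$ satisfying $|\sqrt{\hat p}-\sqrt p|\le\sqrt\theta$, except with probability $2e^{-N\theta}$. With probability at least $1-\gamma/2$, this holds for all assignments to at most $3k+1$ variables. Assume that it does.

*Property (E3).* In every cell, $|p-\hat p-\theta|\le2\sqrt{\hat p\theta}+\theta$. The last inequality in (5) gives $\phi(p,\hat p+\theta)\le5\theta$. The normalized smoothed joint law thus has divergence at most $5R^{2k}\theta\le\Delta$. By the chain rule, so does its conditional table.

*A perturbation bound.* Suppose that $a,a'\in[0,1]$ satisfy $|\sqrt a-\sqrt{a'}|\le\sqrt\theta$, and that $b\ge\nu$ for some $\nu\in(0,1]$. We claim that

$$\phi(a',b)\le4\phi(a,b)+\theta\big(2+\ln(1/\nu)\big)^2.\tag{6}$$

If $a'\le b$, then (5) gives $\phi(a',b)\le2(\sqrt{a'}-\sqrt b)^2\le4\phi(a,b)+4\theta$.

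Otherwise, put $t=\ln(a'/b)\le\ln(1/\nu)$ and $u=\sqrt{a'}-\sqrt b$. Since $\phi(a,b)=\sup_s[as-b(e^s-1)]$, taking $s=t/2$ gives

$$\phi(a',b)-2\phi(a,b)\le(a'-a)t-u^2.$$

Now $a'-a\le2\sqrt{a'\theta}$, and $t\sqrt{a'}=ut/(1-e^{-t/2})\le u(2+t)$. The right side is therefore at most $2\sqrt\theta(2+t)u-u^2\le\theta(2+t)^2$. This proves (6).

*Properties (E1) and (E2).* Let $p,p'$ be the true and empirical marginals, in either order. Let $f$ be the relevant mutual information or loss. In the two cases, respectively, set

$$b(x,y,z)=(p(x,z)+\theta)(p(y\mid z)+\theta),\qquad b(x,y)=(p(x)+\theta)K(y\mid x).$$

Conditionals on null events are arbitrary. Let $b_0$ be the same expression without the added $\theta$ terms. Then $\sum\phi(p,b_0)=f(p)$ and $b_0\le b\le b_0+3\theta$. Hence $\sum\phi(p,b)\le f(p)+O(\theta)$.

After normalization, $b$ has the required conditional independence in the first case, and conditional table $K$ in the second. Hence $f(p')\le\sum\phi(p',b)$. Since $b\ge\min(\theta^2,\theta\mu)$, summing (6) over the cells gives

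$$f(p')\le4f(p)+O(\theta\ln^2(1/\theta)).$$

The last term is at most $\Delta$ when $c$ is small enough. ∎

Combining Lemma 8, Proposition 11 and Lemma 12 proves the main result.

**Theorem 13.** *Fix $k$ and $R$. Let $P$ be any distribution with an $\varepsilon$-junction tree of treewidth $k$. Given $\varepsilon$, parameters $\Delta,\gamma\in(0,1/2]$, and $N$ samples as in (4), one can construct either of the following with probability at least $1-\gamma$.*

*(a) A model of treewidth $k$, with $O(n^2)$ auxiliary variables, such that*

$$KL(P,Q)=O(n^2\varepsilon+n\Delta\log n).$$

*The time is polynomial in $n$, $1/\Delta$ and $\log(1/\gamma)$. Its degree is at most an absolute constant times $kR^{2k}$.*

*(b) A model of treewidth $k+1$, with $O(n)$ auxiliary variables, such that*

$$KL(P,Q)=O(n(\varepsilon+\Delta)\log n).$$

*The time is $O(n^{3k+2}N)$.*

Taking $\varepsilon=0$ and $\Delta$ a small multiple of $\beta/(n\log n)$ gives PAC learnability.

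**Corollary 14.** *Fix $k$ and $R$, and suppose that $P$ factors according to a junction tree of treewidth $k$. For $\beta,\gamma\in(0,1/2]$, a model of treewidth $k$ with $O(n^2)$ auxiliary variables and $KL(P,Q)\le\beta$ can be learned, with probability at least $1-\gamma$, in polynomial time from*

$$O\Big(\frac n\beta\,\log^3\frac n\beta\,\log\frac n\gamma\Big)\quad\text{samples.}$$

## 5 Deterministic auxiliary variables

We now obtain treewidth $k$ and linear size together, at a cost in sample complexity. Every auxiliary variable will be a function of $V$, so max-product inference also finds the most probable completion of any evidence on $V$.

The idea is to jump only between two sets that both screen the remaining variables from everything else. The randomness in such a jump carries little information and can be fixed in advance. In this section $q=k+1$, and the lemmas assume an accurate sample.

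### 5.1 Regions and guards

Call a nonempty set **solid** if it lies in one $S$-block for every $k$-set $S$ disjoint from it. Singletons are solid, and so is the union of two intersecting solid sets. Thus the maximal solid subsets of any set $W$ partition it. We call them the **components** of $W$.

To compute them, start with $\{W\}$. Whenever a current set is disjoint from a $k$-set $S$ and meets several $S$-blocks, split it along those blocks. No solid subset is ever cut, so the process ends with the components. It takes at most $n$ passes of cost $O(n^{k+1})$.

A **region** is a component $A$ of $V\setminus S$ for some $k$-set $S$. Any such $S$ is a **guard** of $A$.

**Lemma 15.** *If $S$ guards $A$, then $I(A;V\setminus A\mid S)\le\lambda$, where $\lambda=(k+3)n(\delta+\varepsilon)=O(n\eta)$.*

*Proof.* The splitting process gives sets $V\setminus S=X_0\supset\dots\supset X_r=A$. Here $X_i=X_{i-1}\cap B_i$, the set $B_i$ is an $S_i$-block, and $S_i\cap X_{i-1}=\emptyset$.

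Let $G$ be the graph joining variables that share a reference clique. Divide each layer $X_{i-1}\setminus X_i$ into the connected pieces of the subgraph of $G$ that it induces. Expand $I(A;V\setminus A\mid S)$ by the chain rule over these pieces, layer by layer. A piece $Y$ of layer $i$ contributes at most $H(Y\mid Z)-H(Y\mid V\setminus Y)$, where $Z=V\setminus X_{i-1}\supseteq S_i$.

The cliques meeting $Y$ form a subtree. Let $W$ be their union, $m_Y$ their number, and $b_Y$ the number of edges leaving the subtree. Since $Y$ has no neighbor elsewhere in its layer, $W\setminus Y\subseteq Z\cup X_i$. Therefore

$$H(Y\mid Z)-H(Y\mid V\setminus Y)\le I\big(Y;W\cap X_i\mid S_i\cup(W\cap Z)\big)+I(Y;V\setminus W\mid W\setminus Y).$$

As $Y$ avoids $B_i$ and $X_i\subseteq B_i$, inequality (1) and Lemma 5(1) bound the first term by $m_Y(\delta+\varepsilon)$.

The set $V\setminus W$ is the union of the far sides of the $b_Y$ leaving edges. Their separators lie in $W\setminus Y$. The chain rule and (1) therefore bound the second term by $b_Y\varepsilon$.

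Each clique meets at most $k+1$ pieces, so $\sum_Ym_Y\le(k+1)n$. An edge is counted in $b_Y$ only if $Y$ contains one of the two variables of its cliques outside its separator. Hence $\sum_Yb_Y\le2n$, and the bound follows. ∎

Define **good** regions in order of size. A region $A$ is good if it has a guard $S$ and a variable $v\in A$ such that each component of $A\setminus\{v\}$ is a good region with a guard inside $S+v$. The guard that witnesses the goodness of that component may be a different one.

**Lemma 16.** *For every face $S_0$, all components of $V\setminus S_0$ are good.*

*Proof.* Root the reference tree at $S_0$. We show by induction from the leaves that every component $A$ of $V\setminus F_u$ contained in $D_u$ is good.

Let $A'$ be a component of $A\setminus\{u\}$. By (2), it meets some $D_c$ and avoids $F_c$. Let $A''$ be the component of $V\setminus F_c$ containing $A'$. Since $A''$ lies in one $F_c$-block, Lemma 5 gives $A''\subseteq D_c$.

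Thus $A''$ is solid, avoids $C_u$, and meets $A$. Maximality of $A$ gives $A''\subseteq A\setminus\{u\}$, and maximality of $A'$ gives $A''=A'$. So $A'$ has guard $F_c\subset C_u$ and is good by induction.

If $u\notin A$, then $A=A'$ is good. Otherwise, $(F_u,u)$ witnesses that $A$ is good. ∎

Computing all regions and deciding which are good takes time $O(n^{2k+2})$. Choose any $k$-set $S_0$ for which all components of $V\setminus S_0$ are good, and unfold their witnesses. The result is a rooted forest on $V\setminus S_0$.

The descendants of a node $v$, including $v$, form a region $A_v$ with two designated guards. The first, $S_v$, comes from its witness. The second, $E_v$, lies in $S_u+u$ when $v$ has parent $u$. For a root, $E_v=S_0$.

### 5.2 Fixing the randomness of the jumps

Let $p_0$ be the smoothed marginal of $S_0$. Let $p_v$ and $K_v$ be the smoothed tables for $v$ given $S_v$ and for $S_v$ given $E_v$.

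Given maps $g_v:\Omega\to\Omega$, define a distribution $Q_g$ on $V$ as follows. Draw $x_{S_0}$ from $p_0$. Then, from the roots downward, set

$$z_v=g_v(s_v),\qquad x_v\sim p_v(\cdot\mid z_v).$$

For a root, $s_v=x_{S_0}$. If $v$ has parent $u$, regard $(z_u,x_u)$ as an assignment to $S_u+u$, and let $s_v$ be its restriction to $E_v$.

By Theorem 3, $Q_g$ has a model of treewidth $k$ with at most $(4k-3)n$ auxiliary variables, all functions of $x$. Write $h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. The Hellinger distance $h$ is a metric, and $h^2\le KL$ by (5).

**Lemma 17.** *Draw all values $g_v(s)\sim K_v(\cdot\mid s)$ independently. Then $\mathbb E_g\,h^2(P,Q_g)\le6n(\lambda+\Delta)$.*

*Proof.* With $s_v$ determined from $(x,z)$ as above, define two distributions:

$$P^\circ(x,z)=P(x)\prod_vK_v(z_v\mid s_v),\qquad
Q^\circ(x,z)=p_0(x_{S_0})\prod_vK_v(z_v\mid s_v)\,p_v(x_v\mid z_v).$$

For fixed $x$, the probability that $g$ produces the states $z$ is $\prod_vK_v(z_v\mid s_v)$. Hence

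$$\mathbb E_g\sum_x\sqrt{P(x)Q_g(x)}=\sum_{x,z}\sqrt{P^\circ(x,z)Q^\circ(x,z)}.$$

Equivalently, $\mathbb E_g\,h^2(P,Q_g)=h^2(P^\circ,Q^\circ)$.

We compare both distributions with a third, $\tilde P$. Draw $x\sim P$. Then, from the roots downward, draw $z_v$ from the true conditional law of $S_v$ given $E_v=s_v$ and $A_v=x_{A_v}$.

Under $\tilde P$, the triple $(s_v,z_v,x_{A_v})$ has the law of $(E_v,S_v,A_v)$ under $P$. This is immediate for a root. For a child $v$ of $u$, the pair $(s_v,x_{A_v})$ is a restriction of $(z_u,x_{A_u})$, so it has the correct law by induction. The definition of $z_v$ completes the step.

Since $S_v$ avoids $A_v$, Lemma 15 and (E3) give

$$KL(\tilde P,P^\circ)\le\sum_v\big[I(S_v;A_v\mid E_v)+\Delta\big]\le n(\lambda+\Delta).$$

The chain rule in a top-down order gives $H(V)\ge H(S_0)+\sum_vH(v\mid V\setminus A_v)$. Using (E3) and Lemma 15 again,

$$
\begin{aligned}
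KL(\tilde P,Q^\circ)-KL(\tilde P,P^\circ)
&\le H(S_0)+\sum_vH(v\mid S_v)-H(V)+n\Delta\\
&\le\sum_vI(v;V\setminus A_v\mid S_v)+n\Delta\\
&\le n(\lambda+\Delta).
\end{aligned}
$$

Finally, $h^2(P^\circ,Q^\circ)\le2KL(\tilde P,P^\circ)+2KL(\tilde P,Q^\circ)\le6n(\lambda+\Delta)$. ∎

**Theorem 18.** *Under the assumptions of Theorem 13, and from the same number of samples, a randomized algorithm runs in time $O(n^{2k+2}N+n\log^2(1/\gamma))$ and, with probability at least $1-\gamma$, returns a model of treewidth $k$ such that*

$$h^2(P,Q)=O(n^2(\varepsilon+\Delta)),\qquad KL(P,Q)=O\big(n^3(\varepsilon+\Delta)\log(1/\Delta)\big).$$

*The model has at most $(4k-3)n$ auxiliary variables, each a deterministic function of $V$.*

*Proof.* By Lemma 12, the sample is accurate except with probability $\gamma/2$. We use the standard median method to amplify Lemma 17.

Put $r^2=24n(\lambda+\Delta)$ and draw $\lceil8\ln(2/\gamma)\rceil$ independent copies of $g$. By Markov's inequality, each has $h(P,Q_g)\le r$ with probability at least $3/4$. By Hoeffding's inequality, more than half do, except with probability $\gamma/2$.

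The distance between two candidates is computable in $O(n)$ time. Indeed, $\sum_x\sqrt{Q_g(x)Q_{g'}(x)}$ is found by an upward pass over the forest, indexed by the two values of $s_v$.

Choose the candidate with the smallest ball around it that contains more than half of the candidates. This ball has radius at most $2r$ and contains a candidate within $r$ of $P$. Thus $h(P,Q)\le3r$.

Every probability of $Q$ is at least $(\theta/2)^n$. By (5), $KL(P,Q)\le(2+n\ln(2/\theta))\,h^2(P,Q)$. ∎

## 6 Optimality

Learning a product of $n$ Bernoulli variables to small divergence $\beta$ already needs $\Omega(n/\beta)$ samples, by the standard Assouad argument. The sample bound in Corollary 14 is therefore optimal in $n$ and $\beta$ up to logarithms. Its treewidth is also optimal, regardless of computation or model size.

**Proposition 19.** *For fixed $k$ and $R$, there are distributions $P_n$ of treewidth $k$ such that every model of treewidth $k-1$ is at total variation distance at least $1-R^{-1/2}-o(1)$ from $P_n$.*

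*Proof.* Let $k$ variables form a uniform vector $U\in\Omega$. Given $U=u$, let the other $m=n-k$ variables, called *readings*, be independent Bernoulli variables with mean $b_u$. Choose the constants $b_u$ distinct. Any $m/(4k)$ readings then determine $U$ with probability $1-o(1)$.

Consider a model with cliques of size at most $k$, and contract all edges between nested cliques. Choose a centroid clique $C$, so that each branch at $C$ contains at most $m/2$ readings outside $C$. Every branch has a separator that omits some variable of $C$. Hence, for some $y\in C$, the branches omitting $y$ contain at least $(m-k)/k$ readings outside $C$.

For large $m$, collect these branches until they first contain at least $m/(4k)$ such readings. They then contain at most $3m/4$. In the model, the collected readings are independent of all other readings given $C\setminus\{y\}$.

Estimate $U$ separately from the two groups of readings. Under $P_n$, the pair of estimates is within $o(1)$ in total variation of the uniform law on the diagonal of $\Omega^2$. Under the model, its law has the form $\pi=\sum_jw_j\,a_j\otimes a'_j$, a mixture of at most $R^{k-1}$ product laws. By Cauchy–Schwarz, its overlap with the uniform diagonal law is

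$$\sum_u\min\{R^{-k},\pi(u,u)\}\le R^{-k/2}\sum_j\sqrt{w_j}\sum_u\sqrt{a_j(u)a'_j(u)}\le R^{-1/2}.$$

Data processing gives the claim. ∎

## 7 Relation to prior work and conclusions

The table compares guarantees for divergence $\beta$ when the true distribution is exactly representable, with $k$ and $R$ fixed. The bounds of [6] also require $\beta$ to be small relative to the connectivity strength.

| Reference | True distribution | Output | Samples | Time |
|---|---|---|---|---|
| [7, 4] | tree | tree on $V$ | $\tilde O(n/\beta)$ | polynomial |
| [14] | strongly connected, treewidth $k$ | treewidth $k$ on $V$ | entropy oracle for arbitrary sets | polynomial given the oracle |
| [6] | strongly connected, treewidth $k$ | treewidth $k$ on $V$ | $\tilde O(n^4/\beta^2)$ | $\tilde O(n^{2k+7}/\beta^2)$ |
| [3] | bounded in-degree | mixture of networks | $\tilde O(n/\beta)$ | exponential |
| Theorem 13(a) | treewidth $k$ | treewidth $k$, $O(n^2)$ auxiliary | $\tilde O(n/\beta)$ | polynomial |
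| Theorem 13(b) | treewidth $k$ | treewidth $k+1$, $O(n)$ auxiliary | $\tilde O(n/\beta)$ | $\tilde O(n^{3k+3}/\beta)$ |
| Theorem 18 | treewidth $k$ | treewidth $k$, $O(n)$ deterministic auxiliary | $\tilde O(n^3/\beta)$ | $\tilde O(n^{2k+5}/\beta)$ |

Other efficient learners restrict the problem in different ways. The results of [4, 9] concern trees. The efficient algorithms of [3] cover trees, a known chordal skeleton, or a bounded vertex cover. The methods of [1, 11] need quantitative positivity or bounded interaction strength, and [12] uses an independence oracle that agrees with graph separation. The guarantee of [10] is a constant fraction of the likelihood gain over the independent model. Recent work on learning the topology of tree tensor networks [8] concerns copies of quantum states.

Several of our tools have earlier sources. Bounding global information by local tests is due to [6]. The marking procedure and the recursion on good regions descend from the dynamic program of [2], used for learning in [14, 6], and from the cops-and-robber view of treewidth [16]. Halving through subtrees and paths is the idea of tree contraction [13]. In-place computation comes from [5], and the flag in Lemma 8(b) is close to the use of hidden states to implement stochastic matrices in [15].

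With auxiliary variables, strong connectivity is unnecessary for polynomial-time learning at the original treewidth, and nearly linear sample size suffices. Two limitations remain. The learned tree is a tool for inference and need not reveal the dependency graph of $V$. Also, none of our algorithms achieves treewidth $k$, linear size and nearly linear sample size at once, although each two of these properties are achieved by one of them.

## References

[1] P. Abbeel, D. Koller, and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *JMLR*, 7, 2006.

[2] S. Arnborg, D. G. Corneil, and A. Proskurowski. Complexity of finding embeddings in a k-tree. *SIAM J. Algebraic and Discrete Methods*, 8(2), 1987.

[3] A. Bhattacharyya, S. Gayen, P. George John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914.

[4] A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. In *STOC*, 2021.

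[5] S. Burckel, E. Gioan, and E. Thomé. Computation with no memory, and rearrangeable multicast networks. *Discrete Mathematics and Theoretical Computer Science*, 2014. arXiv:1310.5380.

[6] A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. In *NIPS*, 2007.

[7] C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Information Theory*, 14(3), 1968.

[8] O. I. Cohen. Learning the topology of tree tensor networks with optimal copy complexity. arXiv:2611.38807.

[9] C. Daskalakis and Q. Pan. Sample-optimal and efficient learning of tree Ising models. In *STOC*, 2021.

[10] D. Karger and N. Srebro. Learning Markov networks: Maximum bounded tree-width graphs. In *SODA*, 2001.

[11] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

[12] T. Korhonen, F. V. Fomin, and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. arXiv:2403.08562.

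[13] G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In *FOCS*, 1985.

[14] M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. In *UAI*, 2004.

[15] J. A. Owen, A. Kolchinsky, and D. H. Wolpert. Number of hidden states needed to physically implement a given conditional distribution. arXiv:1709.00765.

[16] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combinatorial Theory, Series B*, 58(1), 1993.
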